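# Outliers and logarithmic tail of the softmax Fisher information spectrum in deep neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the large eigenvalues of the Fisher information matrix (FIM) of a deep random network with width $M$, sample size $N$ and a softmax output over $C$ classes. Karakida, Akaho and Amari placed its largest eigenvalue between two multiples of $M$ and stated that $C$ eigenvalues have this order. We find the largest eigenvalue to within $O(\sqrt M)$ for every $N$. When $N\to\infty$, exactly $C-1$ eigenvalues have order $M$, and we give their joint limit law. Our main result concerns the eigenvalues that follow. If $N$ is at least proportional to $M$, the $j$-th eigenvalue is an explicit multiple of $\log(M/j)$, up to $o(\log M)$ uniformly over $C\le j\le M$. The same law holds for regression. There it shows that subtracting the output mean reduces the largest eigenvalue to order $\log M$, where the known bounds were of orders $1$ and $\sqrt M$. The results cover ReLU and tanh networks of any fixed depth and use no gradient independence assumption.

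## 1 Introduction

The FIM measures how strongly the predictions of a network react to a change of its parameters. For the squared and cross-entropy losses it is also the Gauss–Newton part of the Hessian. Its large eigenvalues therefore limit the step size of gradient descent. Measured spectra typically show a few outliers, about as many as there are classes, above a long tail [4, 5].

Karakida, Akaho and Amari explained the outliers for wide networks with random weights. For regression they found $C$ asymptotically equal eigenvalues of order $M$ [2, 3]. For $N\propto M$, and assuming gradient independence, they bounded the largest eigenvalue that remains after subtracting the output mean between orders $1$ and $\sqrt M$. Their experiments suggested order $1$ [3]. In [1] they treated the softmax output and obtained upper and lower bounds on the largest eigenvalue, which do not match in general.

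Later work has addressed related matrices. Wu et al. [6] identified a top eigenspace of dimension $C-1$ for layer-wise Hessians of random two-layer ReLU networks. Kühn and Rosenow [7] observed $C-1$ outliers in a trained classifier and attributed this count to the shift invariance of the softmax. Fan and Wang [8] derived the limiting spectrum of the neural tangent kernel [9] for $N\propto M$ and proved that its norm stays bounded. They assume smooth centered activations and no biases, which excludes the networks of [1]. Outliers of the conjugate kernel, which involves forward signals only, are analyzed in [10, 11]. To our knowledge, the size of the first eigenvalue below the outliers has not been determined for deep non-centered networks, with either loss.

We prove the following results in the model of [1].

- **Exact outliers:** We evaluate the largest eigenvalue of the softmax FIM for every sample size. For $N\to\infty$ we locate all $C-1$ outliers at any depth and show that their limits are almost surely distinct.
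- **Logarithmic tail:** For $N\ge cM$, the eigenvalues below the outliers follow a law proportional to $\log(M/j)$, with an explicit coefficient. For $N\le M^{1-\varepsilon}$, we obtain every non-zero eigenvalue up to a factor $1+o(1)$.
- **Regression and mean subtraction:** The same law closes the gap left in [3]. In a nonlinear network with at least two hidden layers, the largest eigenvalue after mean subtraction diverges logarithmically.

## 2 Preliminaries

### 2.1 Model

The network is
$$u^l=W^lh^{l-1}+b^l,\qquad h^l=\phi(u^l),\qquad h^0=x,\qquad f=u^L .$$
The widths are $M_l=\alpha_lM$ for $0\le l<L$, and $M_L=C$. We fix $L\ge2$, $C\ge2$ and $\alpha_l>0$, and let $M\to\infty$. There are $P=O(M^2)$ parameters. The backward signals are the $M_l\times C$ matrices
$$\delta^L=I_C,\qquad p^l=W^{l+1\top}\delta^{l+1},\qquad \delta^l=D^lp^l,$$
where $D^l=\mathrm{diag}(d^l)$ and $d^l=\phi'(u^l)$. The Jacobian $J(x)\in\mathbb R^{P\times C}$ has $l$-th block $\delta^l\otimes(h^{l-1},1)$.

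**Random weights and biases:** All parameters are independent, with $W^l_{ij}\sim\mathcal N(0,\sigma_w^2/M_{l-1})$, $b^l_i\sim\mathcal N(0,\sigma_b^2)$ and $\sigma_w>0$.

**Input samples:** The inputs $x(1),\dots,x(N)$ are independent standard Gaussian vectors. The size $N$ may depend on $M$. We write $J(n)$ for $J(x(n))$, and likewise for other signals.

**Activation functions:** Below, $z$ is a standard Gaussian variable or vector. We always assume:

(i) $\phi$ is non-constant and has a polynomially bounded weak derivative $\phi'$.

(ii) The network is non-centered: $\sigma_b>0$ or $\mathrm E\,\phi(\sigma_wz)\ne0$.

These are the conditions of [1], with the Gaussian mean taken at the scale of the first layer. For the eigenvalues below the outliers we also assume:

(iii) $\phi'$ has bounded variation on $\mathbb R$.

ReLU, leaky ReLU, tanh, sigmoid, softplus and GELU satisfy (iii).

### 2.2 Overview of metric tensors

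Let $g=\mathrm{softmax}(f)$, $Q(f)=\mathrm{diag}(g)-gg^\top$ and $Q_n=Q(f(n))$. The FIMs for classification and regression are
$$F_{cross}=\frac1N\sum_nJ(n)Q_nJ(n)^\top,\qquad F=\frac1N\sum_nJ(n)J(n)^\top .$$
Subtracting the sample mean from the output replaces $F$ by $\bar F=F-\bar J\bar J^\top$, where $\bar J=N^{-1}\sum_nJ(n)$.

Eigenvalues $\lambda_j$ are listed in decreasing order and padded with zeros. We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm, and set $\log_+=\max(\log,0)$. The symbols $O_P$ and $o_P$ refer to the joint law of parameters and inputs.

### 2.3 Order parameters and the mean network

We use the order parameters of [1, 12, 13]. Start from $\hat q_1^0=1$ and $\hat q_2^0=0$. For $\iota=1,2$ put
$$q_\iota^l=\sigma_w^2\hat q_\iota^{l-1}+\sigma_b^2,\qquad \tau_l^2=q_1^l-q_2^l .$$
For any function $\psi$ write $\psi_l(t)=\mathrm E\,\psi(t+\tau_lz)$. The recurrences are
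$$\hat q_1^l=\mathrm E\,\phi\big(\sqrt{q_1^l}\,z\big)^2,\qquad \hat q_2^l=\mathrm E\,\phi_l\big(\sqrt{q_2^l}\,z\big)^2,$$
$$\chi_1^l=\sigma_w^2\,\mathrm E\,\phi'\big(\sqrt{q_1^l}\,z\big)^2,\qquad \chi_2^l=\sigma_w^2\,\mathrm E\,\phi_l'\big(\sqrt{q_2^l}\,z\big)^2,$$
together with $\tilde q_\iota^L=1$ and $\tilde q_\iota^l=\chi_\iota^l\tilde q_\iota^{l+1}$. Set
$$\alpha=\sum_{l=1}^{L-1}\alpha_l\alpha_{l-1},\qquad \kappa_\iota=\frac1\alpha\sum_{l=1}^L\alpha_{l-1}\tilde q_\iota^l\hat q_\iota^{l-1}.$$
The functions $\phi_l$ and $\phi_l'$ are analytic and not identically zero. Hence (ii) gives $\hat q_2^{l-1},q_2^l,\tilde q_2^l>0$ for $l\ge2$. Jensen's inequality gives $\tau_l>0$ and $\kappa_1>\kappa_2>0$.

The tail requires three further quantities:
$$t_1=0,\quad t_{l+1}=\alpha_l\hat q_2^l+\chi_2^lt_l,\qquad v_l(t)=\mathrm{Var}\,\phi'(t+\tau_lz),$$
$$\gamma=2\sigma_w^2\max_{2\le l\le L-1}\frac{t_l\,\tilde q_2^{l+1}}{\alpha_l}\,\sup_tv_l(t).\tag{1}$$
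We set $\gamma=0$ if $L=2$. Thus $\gamma>0$ exactly when $L\ge3$ and $\phi$ is not affine. Note that $t_L=\alpha\kappa_2$.

Finally, the *mean network* has the same parameters as the original one, zero input, and activation $\phi_l$ in layer $l$. We give its signals the sample label $n=0$ and write $m^l=u^l(0)$. For example, $h^l(0)=\phi_l(m^l)$ and $d^l(0)=\phi_l'(m^l)$. Define
$$\bar Q(\xi)=\mathrm E\,Q(\xi+\tau_Lz),\qquad \mu_j=\lambda_j\big(\bar Q(m^L)\big).$$

## 3 Eigenvalue statistics of FIMs

### 3.1 Outliers of $F_{cross}$

Theorem 3.3 of [1] gives the asymptotic bounds
$$\max_k\frac1N\sum_n(Q_n)_{kk}\cdot\alpha\Big(\frac{N-1}N\kappa_2+\frac{\kappa_1}N\Big)M\ \le\ \lambda_1(F_{cross})\ \le\ \|F_{cross}\|_F$$
and evaluates the Frobenius norm on the right. To replace them by an equality, let $\mathbf Q=\mathrm{diag}(Q_1,\dots,Q_N)$ and
$$\Theta_*=\alpha M\big((\kappa_1-\kappa_2)I_N+\kappa_2\mathbf 1\mathbf 1^\top\big)\otimes I_C,\qquad T=\frac1N\mathbf Q^{1/2}\Theta_*\mathbf Q^{1/2}.$$

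**Theorem 3.1.** *(a) For any $N=N(M)$,*
$$\max_j|\lambda_j(F_{cross})-\lambda_j(T)|=O_P(\sqrt M).$$
*In particular, $\lambda_1(F_{cross})=\alpha\Lambda M+O_P(\sqrt M)$, where $\Lambda$ is the unique solution larger than $(\kappa_1-\kappa_2)\|\mathbf Q\|/N$ of*
$$\lambda_1\Big(\frac{\kappa_2}N\sum_nQ_n\Big(\Lambda I-\frac{\kappa_1-\kappa_2}NQ_n\Big)^{-1}\Big)=1.\tag{2}$$

*(b) If $N\to\infty$ at any rate, then*
$$\lambda_j(F_{cross})/M=\alpha\kappa_2\,\mu_j+o_P(1)\qquad(j=1,\dots,C).$$
*The vector $(\mu_j)$ converges in law to the spectrum of $\bar Q(\xi)$ with $\xi\sim\mathcal N(0,q_2^LI_C)$. Almost surely, this spectrum consists of $C-1$ distinct positive numbers and zero.*

Appendix A contains the proof. Part (b) confirms the dispersion of outliers seen in the experiments of [1]. It also shows that the count of $C$ eigenvalues of order $M$ in [1, Theorem 3.4] must be lowered by one when $N\to\infty$. The reason is that all $Q_n$ annihilate the same vector $\mathbf 1$.

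### 3.2 Eigenvalues below the outliers

The error in Theorem 3.1 is too large to resolve $\lambda_C$ once $N\gtrsim\sqrt M$. Our main theorem evaluates this eigenvalue and those after it.

**Theorem 3.2.** *Assume (iii).*

*(a) If $N\ge cM$ for a constant $c>0$, then*
$$\max_{j\ge C}\Big|\lambda_j(F_{cross})-\gamma\mu_1\log_+\frac Mj\Big|=o_P(\log M).$$

*(b) If $N\le M^{1-\varepsilon}$ for a constant $\varepsilon>0$, then $\lambda_j(F_{cross})=(1+o_P(1))\lambda_j(T)$ uniformly in $j$. If also $N\to\infty$, then for each fixed $j\ge C$,*
$$\lambda_j(F_{cross})=(1+o_P(1))\,\frac{\alpha(\kappa_1-\kappa_2)M}{2N}.$$

Appendix B contains the proof. Suppose that $\gamma>0$ and $N\ge cM$. For $0<\omega<1$, the number of eigenvalues above $\omega\gamma\mu_1\log M$ is then $M^{1-\omega+o_P(1)}$, so the tail is exponential on this scale. The random factor $\mu_1$ cancels in the ratio
$$\frac{\lambda_1(F_{cross})}{\lambda_C(F_{cross})}=(1+o_P(1))\,\frac{\alpha\kappa_2}{\gamma}\,\frac M{\log M}.$$

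Formula (1) can be read as follows. A unit change of the parameters can shift $m^l_i$ by $\sqrt{Mt_l}$. The response of the output varies with the input because $\phi'(u^l_i)$ does, with variance $v_l(m^l_i)$. This response is weighted by the backward signal of unit $i$. That signal is nearly Gaussian, so its largest square over $M$ units exceeds its variance by a factor of about $2\log M$. The proof shows that units with large backward signals act almost orthogonally, and that all other contributions are $o(\log M)$.

### 3.3 FIM for regression and mean subtraction

**Theorem 3.3.** *Assume (iii) and $N\ge cM$. Here $C=1$ is allowed. Then*
$$\max_{j>C}\Big|\lambda_j(F)-\gamma\log_+\frac Mj\Big|=o_P(\log M),\qquad \max_{j\ge1}\Big|\lambda_j(\bar F)-\gamma\log_+\frac Mj\Big|=o_P(\log M).$$

The proof is in Appendix B.5. When $\gamma>0$, neither of the two bounds on $\lambda_1(\bar F)$ in [3, Theorem 3.3] has the correct order. The growth is slow enough to look constant in experiments. For the ReLU network of [3], with $L=3$, $\alpha_l=1$ and $(\sigma_w^2,\sigma_b^2)=(2,0)$, we have $t_2=1/\pi$ and $\sup v_2=1/4$. Hence $\gamma=1/\pi$, and $\gamma\log M\approx2.2$ at $M=1000$.

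## 4 Discussion

For large samples, the top of the spectrum of a deep nonlinear non-centered network has two diverging scales. The Jacobian of the mean network produces the outliers of order $M$. Individual hidden units produce a tail of height $\log M$, which centering the output does not remove.

Theorem 3.2 covers every power law $N\asymp M^\beta$. It leaves open the window in which $N=M^{1-o(1)}$ and $N=o(M)$, where $M/N$ and $\log M$ compete. We also do not determine the $O(1)$ corrections to the tail, which matter at practical widths. Trained networks and a growing number of classes are outside our results.

# Appendices

## A Outliers of $F_{cross}$

Write $X=O_*(b)$ if $(\mathrm E\|X\|^p)^{1/p}\le K_pb$ for every $p$, uniformly in $M$ and in the unit indices. A maximum of polynomially many such variables is $O_*(bM^\varepsilon)$ for every $\varepsilon>0$.

### A.1 Signals for finitely many inputs

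Fix $r\ge0$ and consider the labels $n,n'\in\{0,\dots,r\}$. Put $\iota=1$ if $n=n'\ge1$, and $\iota=2$ otherwise. We can write
$$u^l(n)=\Omega^lA^l(n),\qquad A^l(n)=\big(\sigma_wh^{l-1}(n)/\sqrt{M_{l-1}},\ \sigma_b\big),$$
with a standard Gaussian matrix $\Omega^l$. Let $A^l$ and $U^l$ have columns $A^l(n)$ and $u^l(n)$, and put $\Sigma^l=A^{l\top}A^l$. Let $\Sigma^l_*$ be the covariance of $(\xi,\xi+\tau_lz_1,\dots,\xi+\tau_lz_r)$, where $\xi\sim\mathcal N(0,q_2^l)$.

**Lemma A.1.** *We have $u^l_i(n)=O_*(1)$. Up to errors $O_*(M^{-1/2})$,*
$$\Sigma^l=\Sigma^l_*,\qquad \frac{h^l(n)^\top h^l(n')}{M_l}=\hat q^l_\iota,\qquad \frac{\sigma_w^2\,d^l(n)^\top d^l(n')}{M_l}=\chi^l_\iota .$$

*Proof.* The estimate for $h^0$ is immediate, and the estimate for $h^{l-1}$ gives the one for $\Sigma^l$. Given the inputs and earlier layers, the rows of $U^l$ are i.i.d. $\mathcal N(0,\Sigma^l)$. By Rosenthal's inequality, the two averages in layer $l$ lie within $O_*(M^{-1/2})$ of their conditional means.

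The Gaussian expectation of a polynomially bounded function is smooth in a positive definite covariance. The matrix $\Sigma^l_*$ is positive definite, except when $l=1$ and $\sigma_b=0$. In that case $m^1=0$ identically and we drop this coordinate. So the conditional means are within $O(\|\Sigma^l-\Sigma^l_*\|)$ of the stated values whenever this norm is below a small constant.

The complementary event has probability smaller than every power of $1/M$. It is negligible by the Cauchy–Schwarz inequality, since all moments involved grow at most polynomially. ∎

We discard this exceptional event in the same way below. The next lemma uses Gaussian conditioning [14], as applied to networks in [15, 16].

Let $\mathcal F_l$ be generated by the inputs, by $U^{l+1}$, and by the parameters of all layers other than $l+1$. All pre-activations and all $\delta^{l+1}(n)$, for $n\le r$, are $\mathcal F_l$-measurable. Let $p^l_i(n)\in\mathbb R^C$ be the $i$-th row of $p^l(n)$, and put $y_i(n)=\sqrt{M_l}\,p_i^l(n)/\sigma_w$.

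**Lemma A.2.** *Let $1\le l<L$. Given $\mathcal F_l$, the vectors $y_i(n)$ are jointly Gaussian, with means $O_*(M^{-1/2})$ and*
$$\mathrm{Cov}\big(y_i(n),y_j(n')\mid\mathcal F_l\big)=(1_{i=j}-\Pi_{ij})\,\delta^{l+1}(n)^\top\delta^{l+1}(n'),\qquad \Pi_{ij}=O_*(1/M).$$
*There are i.i.d. standard Gaussian vectors $\tilde\Omega_i$, independent of $\mathcal F_l$, such that*
$$y_i(n)=\delta^{l+1}(n)^\top\tilde\Omega_i+O_*(M^{-1/2}).\tag{A.1}$$
*Finally, $\delta^l(n)^\top\delta^l(n')=\tilde q^l_\iota I_C+O_*(M^{-1/2})$.*

*Proof.* We use downward induction on the last claim together with $U^{l\top}\delta^l(n)=O_*(1)$. Both hold at $l=L$.

Write $A,U,\Sigma,\Omega$ for the objects of layer $l+1$. Let $\Pi=A\Sigma^{-1}A^\top$ be the projection onto the columns of $A$. Then
$$\Omega=U\Sigma^{-1}A^\top+\tilde\Omega(I-\Pi),$$
where $\tilde\Omega$ is standard Gaussian and independent of $\mathcal F_l$. The $y_i(n)$ are therefore the first $M_l$ rows of
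$$A\Sigma^{-1}U^\top\delta^{l+1}(n)+(I-\Pi)\tilde\Omega^\top\delta^{l+1}(n).$$
Each of the first $M_l$ rows of $A$ is $O_*(M^{-1/2})$. This gives the means, the covariances and the bound on $\Pi_{ij}$. The entries in row $i$ of $\Pi\tilde\Omega^\top\delta^{l+1}(n)$ have conditional variance at most $\Pi_{ii}\|\delta^{l+1}(n)\|^2$. This gives (A.1), with $\tilde\Omega_i$ the $i$-th column of $\tilde\Omega$.

Now substitute (A.1) into
$$\delta^l(n)^\top\delta^l(n')=\frac{\sigma_w^2}{M_l}\sum_id^l_i(n)d^l_i(n')\,y_i(n)y_i(n')^\top .$$
Rosenthal's inequality given $\mathcal F_l$ and Lemma A.1 show that this is $\chi^l_\iota\tilde q_\iota^{l+1}I_C+O_*(M^{-1/2})$. Lastly,
$$\delta^l(n)^\top u^l(n')=\sigma_wM_l^{-1/2}\sum_iu^l_i(n')d^l_i(n)y_i(n)$$
is conditionally Gaussian with mean and covariance $O_*(1)$. This closes the induction. ∎

Since $J(n)^\top J(n')=\sum_l(h^{l-1}(n)^\top h^{l-1}(n')+1)\,\delta^l(n)^\top\delta^l(n')$, the two lemmas give
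$$J(n)^\top J(n')=\alpha\kappa_\iota MI_C+O_*(\sqrt M).\tag{A.2}$$

### A.2 Derivation of Theorem 3.1

We pass to the dual matrix, as in [1, 2]. Let $\Theta$ have blocks $J(n)^\top J(n')$ for $1\le n,n'\le N$. The non-zero eigenvalues of $F_{cross}$ are those of $\mathbf Q^{1/2}\Theta\mathbf Q^{1/2}/N$. By (A.2), $\mathrm E\|\Theta-\Theta_*\|_F^2=O(N^2M)$. As $\|\mathbf Q\|\le1$, Weyl's inequality proves the first claim.

Let $H$ stack the blocks $\sqrt{\kappa_2/N}\,Q_n^{1/2}$, and put $a=(\kappa_1-\kappa_2)/N$. Then
$$T=\alpha M\,(a\mathbf Q+HH^\top),\qquad H^\top H=\frac{\kappa_2}N\sum_nQ_n.\tag{A.3}$$
For $\Lambda>a\|\mathbf Q\|$, the inequality $a\mathbf Q+HH^\top\preceq\Lambda I$ is equivalent to $\lambda_1(H^\top(\Lambda I-a\mathbf Q)^{-1}H)\le1$. The left side decreases strictly from $\infty$ to $0$ as $\Lambda$ increases. This proves (2).

For (b), Lemma A.1 shows that $(m^L,f(1),\dots,f(r))$ converges in law to $(\xi,\xi+\tau_Lz_1,\dots,\xi+\tau_Lz_r)$. Hence $\mathrm E\,\mathrm{tr}[(Q_1-\bar Q(m^L))(Q_2-\bar Q(m^L))]\to0$. By exchangeability, $N^{-1}\sum_nQ_n-\bar Q(m^L)\to0$ in $L^2$. Part (a) and (A.3) now give the limits.

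It remains to examine $\bar Q(\xi)$. For $w\in\mathbb R^C$ and $g=\mathrm{softmax}(\xi+\tau_Lz)$,
$$w^\top\bar Q(\xi)w=\sum_{k<k'}\mathrm E[g_kg_{k'}]\,(w_k-w_{k'})^2 .$$
So the kernel is spanned by $\mathbf 1$. Take $\xi_k=-(k-1)R$. Uniformly in $R\ge0$ we have $\mathrm E[g_kg_{k'}]\asymp e^{\xi_k+\xi_{k'}}$, so the form is comparable to $\sum_{k\ge2}e^{-(k-1)R}(w_k-w_1)^2$. The min–max principle gives $\lambda_j(\bar Q(\xi))\asymp e^{-jR}$ for $j<C$. The spectrum is thus simple for large $R$. The discriminant of $\bar Q(\xi)$ is real analytic in $\xi$ and not identically zero, so it vanishes only on a null set. ∎

## B Eigenvalues below the outliers

We now assume (iii). The symbol $\mathrm E_x$ averages over inputs with the parameters fixed. The letter $K$ denotes a constant or an $O_P(1)$ function of the parameters, and may change from line to line. When we condition on part of the parameters, $K$ depends only on that part.

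We have $\|W^l\|\le K$ and $|b^l|\le K\sqrt M$, and $\phi'$ is bounded. Hence $h^l$ is $K$-Lipschitz in $x$, and
$$\|\delta^l\|,\|p^l\|\le K,\qquad |h^l(x)|\le K(\sqrt M+|x|),\qquad |h^l(0)|\le K\sqrt M.\tag{B.1}$$
Also $\max_i|m^l_i|\le K\sqrt{\log M}$.

We use three standard inequalities. Let $G_n$ be independent positive semidefinite $d\times d$ matrices, let $\mathsf m=\|\sum_n\mathrm EG_n\|$, and let $K_0$ be an absolute constant. If $\|G_n\|\le b$, the matrix Chernoff and Bernstein inequalities [17, Theorems 5.1.1 and 6.1.1] give, for all $\vartheta>0$,
$$\mathrm E\Big\|\sum_nG_n\Big\|\le\frac{e^\vartheta\mathsf m+b\log d}{\vartheta},\tag{B.2}$$
$$\mathrm E\Big\|\sum_n(G_n-\mathrm EG_n)\Big\|\le K_0\big(\sqrt{b\,\mathsf m\log2d}+b\log2d\big).\tag{B.3}$$
Without boundedness we have [18, Theorem 5.1]
$$\mathrm E\Big\|\sum_nG_n\Big\|\le2\mathsf m+K_0\log(2d)\,\mathrm E\max_n\|G_n\|.\tag{B.4}$$

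### B.1 Decomposition of the Jacobian

Put $e^l(x)=d^l(x)-d^l(0)$. Let $B^l\in\mathbb R^{P\times M_l}$ be the Jacobian of $m^l$ with respect to the parameters, and let $B^l_i$ be its columns. For $k\le l$ its $k$-th block is $\Phi^{k,l}\otimes(h^{k-1}(0),1)$, where
$$\Phi^{l,l}=I,\qquad \Phi^{k,l}=D^k(0)W^{k+1\top}\Phi^{k+1,l}.$$
Its other blocks vanish. Thus $B^L=J(0)$, $\|B^1\|=1$ and $\|B^l\|\le K\sqrt M$.

Iterating the identity $\delta^k(x)=\mathrm{diag}(e^k(x))p^k(x)+D^k(0)W^{k+1\top}\delta^{k+1}(x)$ gives
$$J(x)=B^L+\sum_{l=1}^{L-1}B^l\,\mathrm{diag}(e^l(x))\,p^l(0)+\sum_{l=1}^{L-1}B^lR^l(x)+R^0(x).\tag{B.5}$$
Here $R^l(x)=\mathrm{diag}(e^l(x))(p^l(x)-p^l(0))$, and $R^0(x)$ has blocks $\delta^l(x)\otimes(h^{l-1}(x)-h^{l-1}(0),0)$.

The first sum produces the tail. Section B.2 bounds the second moments of the fluctuating terms. Sections B.3 and B.4 analyze the units with large $p^l_i(0)$.

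### B.2 Fluctuations around the mean network

**Lemma B.1.** *Let $\rho(t,w)$ be measurable and polynomially bounded, with $\mathrm E\rho(t,\tau_lz)=0$ for all $t$. Put $\rho_i(x)=\rho(m^l_i,u^l_i(x)-m^l_i)$. Given the inputs and the layers before $l$, the conditional expectation of $\prod_{n=1}^r\rho_i(x(n))$ is $O_*(M^{-r/4})$. If also $\mathrm E[z\rho(t,\tau_lz)]=0$ for all $t$, it is $O_*(M^{-r/2})$.*

*Proof.* Condition further on $m^l_i=t$. The vector $(u^l_i(n)-t)_{n=1}^r$ is then $\mathcal N(t\beta,\tau_l^2I+\Delta)$. By Lemma A.1, $\beta$ and $\Delta$ are $O_*(M^{-1/2})$ off the exceptional event. For $l=1$ we have $\beta=0$.

Expand the expectation in $(\beta,\Delta)$ at zero by differentiating the Gaussian density. A derivative in $\beta$ acts as one spatial derivative, times $-t$. A derivative in $\Delta$ acts as a constant times two spatial derivatives. At zero the integral factorizes over $n$.

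Under the first hypothesis a term vanishes unless every coordinate is differentiated at least once. So all terms of order below $r/2$ vanish. Under both hypotheses every coordinate must be differentiated twice, so all terms of order below $r$ vanish. For $|\beta|\le1$ and $\|\Delta\|\le\tau_l^2/2$, each derivative is bounded by a polynomial in $|t|$. Apply Taylor's theorem and integrate over $t$. ∎

For a polynomially bounded $\psi$, the residual
$$\rho^\psi(t,w)=\psi(t+w)-\psi_l(t)-\psi_l'(t)w$$
satisfies both hypotheses, because $\psi_l'(t)=\mathrm E[z\psi(t+\tau_lz)]/\tau_l$. Splitting off the linear part in this way is standard for random kernel matrices; see, for example, [8].

**Lemma B.2.** *(a) $\mathrm E_x[a^\top(h^l(x)-h^l(0))]^2\le K|a|^2$ for all $a$.*

*(b) Let $\psi$ be bounded. Put $e^\psi(x)=\psi(u^l(x))-\psi_l(m^l)$ and $v^*(\psi)=\sup_t\mathrm{Var}\,\psi(t+\tau_lz)$. Uniformly over unit vectors $a$ with at most $s$ non-zero entries,*
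$$\mathrm E_x(a^\top e^\psi)^2\le Kv^*(\psi)+o_P(1)+O_P\big(\sqrt{s/M}\big),$$
*where $K$ does not depend on $\psi$. In particular, $\|\mathrm E_x\,e^le^{l\top}\|\le K$.*

*Proof.* (a) The Gaussian Poincaré inequality bounds the variance. For the mean we have
$$\mathrm E_x[h^l(x)-h^l(0)]=D^l(0)W^l\,\mathrm E_x[h^{l-1}(x)-h^{l-1}(0)]+\mathrm E_x\rho^\phi .$$
Lemma B.1 with $r=2$ gives $\mathrm E|\mathrm E_x\rho^\phi|^2=O(1)$. The claim follows by induction from $\mathrm E_xx=0$.

(b) Write $e^\psi=\mathrm{diag}(\psi_l'(m^l))W^l(h^{l-1}(x)-h^{l-1}(0))+\rho^\psi$. Since $|\psi_l'|^2\le v^*(\psi)/\tau_l^2$, part (a) bounds the contribution of the first term by $Kv^*(\psi)$.

Let $G_{ij}=\mathrm E_x[\rho^\psi_i\rho^\psi_j]$. Apply the first part of Lemma B.1 with $r=6$ to $\rho^\psi(t,w)^2-\mathrm E\rho^\psi(t,\tau_lz)^2$. The input average of this function has sixth moment $O(M^{-3/2})$. A union bound gives $\max_iG_{ii}\le v^*(\psi)+o_P(1)$.

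Distinct units are independent given the inputs and earlier layers. The second part of Lemma B.1 with $r=4$ therefore gives $\mathrm EG_{ij}^4=O(M^{-4})$ for $i\ne j$. Simultaneously for all sets $S$ of size at most $s$,
$$\sum_{i\ne j\in S}G_{ij}^2\le s\Big(\sum_{i\ne j}G_{ij}^4\Big)^{1/2}=O_P(s/M).$$
This bounds the off-diagonal part. For the last assertion take $\psi=\phi'$ and $s=M_l$. ∎

**Lemma B.3.** *$\|\mathrm E_xR^0R^{0\top}\|\le K$, and $\|\mathrm E_xR^lR^{l\top}\|\le K/M$ for $1\le l<L$.*

*Proof.* It suffices to treat one column $k$. Pair the $l$-th block of that column of $R^0$ with a matrix $V$. The result is at most $K|V(h^{l-1}(x)-h^{l-1}(0))|$ in absolute value. Its mean square is at most $K\|V\|_F^2$ by Lemma B.2(a).

For $R^l$, put $w_i(x)=y_{ik}(x)-y_{ik}(0)$ and $G_{ij}=\mathrm E_x[e^l_ie^l_jw_iw_j]$. We must show that $\|G\|\le K$. By Lemma A.2, given $\mathcal F_l$ the $w_i(n)$ are Gaussian with means $O_*(M^{-1/2})$ and covariances $(1_{i=j}-\Pi_{ij})\Gamma_{nn'}$, where
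$$\Gamma=c_lI+O_*(M^{-1/2}),\qquad c_l=\tilde q_1^{l+1}-\tilde q_2^{l+1}.$$

*Diagonal entries.* Take four inputs. Let $\beta$ and $c_lI+\Delta$ be the conditional mean and covariance of $(w_i(n))_{n=1}^4$. Then
$$\mathrm E\Big[\prod_{n=1}^4(w_i(n)^2-c_l)\,\Big|\,\mathcal F_l\Big]=\partial_{t_1}^2\cdots\partial_{t_4}^2\exp\big(t^\top\beta+t^\top\Delta t/2\big)\Big|_{t=0}.$$
Every monomial on the right has degree at least four in $(\beta,\Delta)$. Hence $\mathrm E(\mathrm E_xw_i^2-c_l)^4=O(M^{-2})$. Since the $e^l_i$ are bounded, a union bound gives $\max_iG_{ii}\le K$.

*Off-diagonal entries.* Take two inputs, and put $a_i=e^l_i(1)e^l_i(2)$ and $X_i=w_i(1)w_i(2)$. The $a_i$ are bounded and $\mathcal F_l$-measurable, and
$$\mathrm E\sum_{i\ne j}G_{ij}^2=\mathrm E\sum_{i\ne j}a_ia_jX_iX_j .$$
By Wick's formula, each term of $\mathrm{Cov}(X_i,X_j\mid\mathcal F_l)$ contains either two covariances between units $i$ and $j$, or one such covariance and two means. It is therefore $O_*(M^{-2})$ for $i\ne j$. Also $\mathrm E[X_i\mid\mathcal F_l]=\Gamma_{12}+O_*(1/M)$. Consequently
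$$\mathrm E\sum_{i\ne j}G_{ij}^2\le O(1)+\mathrm E\Big(\Gamma_{12}\sum_ia_i+O_*(1)\Big)^2 .$$
In $\sum_ia_i=(d^l(1)-d^l(0))^\top(d^l(2)-d^l(0))$, the four leading terms from Lemma A.1 cancel. This leaves $O_*(\sqrt M)$. As $\Gamma_{12}=O_*(M^{-1/2})$, the right side is $O(1)$. ∎

### B.3 Near orthogonality of sparse sets of units

Put $s=\lceil M/\log^3M\rceil$ and abbreviate $\bar Q=\bar Q(m^L)$. Call a vector *sparse* if it has at most $2Cs$ non-zero coordinates. The units with large backward signals depend on the parameters, so we need estimates that hold for all sparse vectors at once.

**Lemma B.4.** *(a) Uniformly over sparse unit vectors $(a^1,\dots,a^L)$ with $a^l\in\mathbb R^{M_l}$,*
$$\frac1M\Big|\sum_lB^la^l\Big|^2=\sum_lt_l|a^l|^2+o_P(1).$$

*(b) For $a_0,a_{li}\in\mathbb R^C$ put $Y(x)=a_0+\sum_{l=2}^{L-1}\sum_ie^l_i(x)a_{li}$. Uniformly over sparse unit vectors $(a_0,(a_{li}))$,*
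$$\mathrm E_x[Y^\top Q(f(x))Y]=a_0^\top\bar Qa_0+\sum_{l,i}v_l(m^l_i)\,a_{li}^\top\bar Qa_{li}+o_P(1).$$
*The same holds with $I_C$ in place of $Q$ and $\bar Q$.*

*Proof.* We use the net argument for restricted isometries [19]. Suppose that a random quadratic form $\mathcal D$ in dimension $O(M)$ satisfies, conditionally on some $\sigma$-field,
$$\Pr(|\mathcal D(a)|>\varepsilon)\le2\exp\big(-\varepsilon^2M/(K\log M)\big)\tag{B.6}$$
for each sparse unit $a$ and each $\varepsilon\in(0,1)$. The $1/4$-nets of all sparse unit spheres have $\exp(O(M/\log^2M))$ points in total. Hence $\mathcal D=o_P(1)$ uniformly over sparse unit vectors.

By Gaussian concentration, (B.6) holds for a centered $K\sqrt{\log M/M}$-Lipschitz function of a standard Gaussian matrix. It also holds for $X^2-\mathrm EX^2$ if $X$ is $K/\sqrt M$-Lipschitz and $\mathrm EX^2\le K$.

(a) We add one layer at a time. The first layer is trivial because $\|B^1\|=1$. With $b=\sum_{k\le l}B^ka^k$,
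$$|b+B^{l+1}a^{l+1}|^2=|b+B^lD^l(0)W^{l+1\top}a^{l+1}|^2+(|h^l(0)|^2+1)|a^{l+1}|^2 .$$
Condition on the first $l$ layers. The first term on the right is the square of a $K$-Lipschitz function of $\Omega^{l+1}$. Its mean is
$$|b|^2+\frac{\sigma_w^2}{M_l}\sum_id^l_i(0)^2|B^l_i|^2\,|a^{l+1}|^2=|b|^2+M(\chi_2^lt_l+o_P(1))|a^{l+1}|^2 .$$
Here we used Lemma A.1 and the induction hypothesis for coordinate vectors. Divide by $M$, apply (B.6), and recall that $t_{l+1}=\alpha_l\hat q_2^l+\chi_2^lt_l$.

(b) For $2\le l\le L$, condition on the layers before $l$ and on $m^l$. Write $A^l(x)=(1+\beta(x))A^l(0)+A^\perp(x)$ with $A^\perp(x)\perp A^l(0)$. Then
$$u^l(x)=(1+\beta(x))\,m^l+\tilde\Omega A^\perp(x)\tag{B.7}$$
with a fresh standard Gaussian matrix $\tilde\Omega$. Put $\eta(x)=|\beta(x)|+\big||A^\perp(x)|-\tau_l\big|$. Lemmas A.1 and B.2(a) give, for every matrix $\Xi$,
$$\mathrm E_x\eta^2\le K/M,\qquad \mathrm E_x|\Xi A^\perp|^2\le K\|\Xi\|_F^2/M.\tag{B.8}$$

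*Step 1: a Lipschitz function and no weight.* Take scalar coefficients. Replace every $e^l$ by the corresponding $e^\psi$, where $\psi$ is bounded and Lipschitz. Put $v_l^\psi(t)=\mathrm{Var}\,\psi(t+\tau_lz)$. We claim that, uniformly,
$$\mathrm E_xY^2=a_0^2+\sum_{l,i}v_l^\psi(m^l_i)a_{li}^2+o_P(1).\tag{B.9}$$
Let $Y_l$ be the part of $Y$ that involves layers up to $l$, and argue by induction on $l$. By (B.7) and (B.8), $(\mathrm E_xY_l^2)^{1/2}$ is $K/\sqrt M$-Lipschitz in $\tilde\Omega$.

For fixed $x$, the variables $e_i^\psi(x)$ of layer $l$ are conditionally independent. Their means and variances differ from $0$ and $v_l^\psi(m^l_i)$ by at most $K\sqrt{\log M}\,\eta(x)$. The conditional mean of $Y_l-Y_{l-1}$ is therefore at most $K\sqrt{s\log M}\,\eta(x)$ in absolute value. This tends to zero in $L^2(\mathrm E_x)$. So the conditional expectation of $\mathrm E_xY_l^2$ is
$$\mathrm E_xY_{l-1}^2+\sum_iv_l^\psi(m^l_i)a_{li}^2+o_P(1),$$
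uniformly in the coefficients. Now (B.6) gives (B.9).

*Step 2: passage to $\phi'$.* Let $\psi(t)$ be the average of $\phi'$ over $[t-\varepsilon,t+\varepsilon]$. This function is bounded and Lipschitz. By (iii), $\|\phi'-\psi\|_{L^1(\mathbb R)}=O(\varepsilon)$. Hence $v^*(\phi'-\psi)=O(\varepsilon)$ and $\sup_t|v_l^\psi(t)-v_l(t)|=O(\sqrt\varepsilon)$.

By Lemma B.2(b), replacing $\phi'$ with $\psi$ changes $Y$ by at most $K\sqrt\varepsilon+o_P(1)$ in $L^2(\mathrm E_x)$. Let $M\to\infty$ and then $\varepsilon\to0$. This proves (B.9) for $\phi'$. Applying it to the coordinates of $Y$ or of $\bar Q^{1/2}Y$ proves (b) with the constant weight $I_C$ or $\bar Q$ on the left side.

*Step 3: the softmax weight.* The function $Y$ does not depend on the last layer. It satisfies $\mathrm E_x|Y|^2\le K$, and $|Y|^2\le Ks$ pointwise. Use (B.7) with $l=L$. Since $Q$ is Lipschitz, the $\tilde\Omega$-expectation of $Q(f(x))$ is within $K\eta(x)$ of $\bar Q$. By the Cauchy–Schwarz inequality, $\mathrm E_x[|Y|^2\eta]\le K\sqrt{s/M}=o_P(1)$.

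It remains to check (B.6). Let $\|\Xi\|_F=1$. The derivative of $\mathrm E_x[Y^\top Q(f)Y]$ with respect to $\tilde\Omega$ in direction $\Xi$ is at most $K\mathrm E_x[|Y|^2|\Xi A^\perp|]$. The function $\sqrt M|\Xi A^\perp(x)|$ is $K$-Lipschitz in $x$ and has mean square at most $K$. It therefore exceeds $K\sqrt{\log M}$ with probability at most $M^{-4}$. Splitting on this event bounds the derivative by $K\sqrt{\log M/M}$, as required. ∎

### B.4 Units with large backward signals

Define
$$S=\big\{(l,i):2\le l<L,\ M|p^l_i(0)|^2>\sqrt{\log M}\big\},\qquad \nu_{li}=Mt_l\,v_l(m^l_i)\,p^l_i(0)^\top\bar Q\,p^l_i(0).$$
Let $\nu_{(j)}$ be the $j$-th largest $\nu_{li}$ over $S$, with $\nu_{(j)}=0$ for $j>|S|$.

**Lemma B.5.** *With probability tending to one, $|S|\le s$. Moreover, $\max_SM|p^l_i(0)|^2\le K\log M$, and*
$$\max_j\big|\nu_{(j)}-\gamma\mu_1\log_+(M/j)\big|=o_P(\log M).$$

*Proof.* Apply (A.1) with $r=0$ and use the polar decomposition of $\delta^{l+1}(0)$. Uniformly in $i$,
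$$y_i(0)=\sqrt{\tilde q_2^{l+1}}\,\zeta_i+O_P(M^{-1/3}).$$
Within each layer, the $\zeta_i$ are i.i.d. $\mathcal N(0,I_C)$ and independent of $(m^l,m^L)$. Gaussian tails give the bound on the maximum. They also give $|S|\le Me^{-c'\sqrt{\log M}}\le s$ with probability tending to one, for some $c'>0$. Furthermore, uniformly in $i$,
$$\nu_{li}=\frac{\sigma_w^2t_l\tilde q_2^{l+1}}{\alpha_l}\,v_l(m^l_i)\,\zeta_i^\top\bar Q\zeta_i+o_P(1).$$
Units outside $S$ have $\nu_{li}=O(\sqrt{\log M})$, so we may include them in the ranking. The case $\gamma=0$ is trivial. Otherwise, fix $\omega>0$ and a small $\varepsilon>0$. The following counts hold with probability tending to one.

The leading term of $\nu_{li}$ is at most $\gamma\mu_1|\zeta_i|^2/2$. Also $\Pr(|\zeta_i|^2>2\omega\log M)=M^{-\omega+o(1)}$. By Markov's inequality, at most $M^{1-\omega+\varepsilon}$ leading terms exceed $\omega\gamma\mu_1\log M$.

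Conversely, let $\omega<1$ and take a layer that attains the maximum in (1). The function $v_l$ is continuous and $q_2^l>0$. So a positive fraction of the units satisfy $v_l(m^l_i)\ge(1-\varepsilon)\sup v_l$. If $w$ is a unit top eigenvector of $\bar Q$, then $\zeta_i^\top\bar Q\zeta_i\ge\mu_1(w^\top\zeta_i)^2$. Given $(m^l,m^L)$, binomial concentration shows that at least $M^{1-\omega-\varepsilon}$ leading terms exceed $(1-\varepsilon)\omega\gamma\mu_1\log M$.

Apply these counts on a finite grid of values $\omega\in(0,2]$. Use the monotonicity of $\nu_{(j)}$ in $j$, and then let $\varepsilon$ and the mesh tend to zero. ∎

### B.5 Derivation of Theorems 3.2(a) and 3.3

Write $J=Z+R$, where
$$Z(x)=B^L+\sum_{(l,i)\in S}e^l_i(x)\,B^l_i\,p^l_i(0)^\top .$$

*The remainder.* In the first sum of (B.5), consider the units of a layer $l\ge2$ that lie outside $S$. Their contribution to column $k$ is
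$$B^l\,\mathrm{diag}\big(p^l_{ik}(0)1_{(l,i)\notin S}\big)\,e^l(x).$$
The matrix in front of $e^l$ has squared norm at most $K\sqrt{\log M}$. The term with $l=1$ has norm at most $K$. Lemmas B.2 and B.3 therefore give the first of the bounds
$$\|\mathrm E_xRR^\top\|\le K\sqrt{\log M},\qquad \|\mathrm E_x(J-B^L)(J-B^L)^\top\|\le K\log M.\tag{B.10}$$
The second follows in the same way from the maximum in Lemma B.5.

By (B.1), $\|R(x)\|^2\le K(M+|x|^2)$. Inputs with $|x|^2>2M_0$ contribute an exponentially small amount to $\mathrm E_x\,\mathrm{tr}\,RR^\top$. For the remaining inputs apply (B.2), given the parameters, with $b=KM/N$ and $\vartheta=\frac14\log\log M$. Since $N\ge cM$,
$$\Big\|\frac1N\sum_nR(n)R(n)^\top\Big\|=O_P\Big((\log M)^{3/4}+\frac{\log M}{\log\log M}\Big)=o_P(\log M).$$
Let $F_Z=N^{-1}\sum_nZ(n)Q_nZ(n)^\top$. Weyl's inequality for singular values yields
$$\max_j\Big|\sqrt{\lambda_j(F_{cross})}-\sqrt{\lambda_j(F_Z)}\Big|=o_P\big(\sqrt{\log M}\big).\tag{B.11}$$

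*The main part.* Let $V$ have the columns $B^L_k/\sqrt{Mt_L}$ for $k\le C$ and $B^l_i/\sqrt{Mt_l}$ for $(l,i)\in S$. Lemma B.4(a) gives $\|V^\top V-I\|=o_P(1)$. We have $F_Z=V\mathcal GV^\top$, where $\mathcal G$ is defined for $w=(w_0,(w_{li}))\in\mathbb R^C\oplus\mathbb R^S$ by
$$w^\top\mathcal Gw=\frac1N\sum_nY(n)^\top Q_nY(n).$$
Here $Y$ is the function of Lemma B.4(b), with
$$a_0=\sqrt{Mt_L}\,w_0,\qquad a_{li}=\sqrt{Mt_l}\,w_{li}\,p^l_i(0).$$
It follows that $\lambda_j(F_Z)=(1+o_P(1))\lambda_j(\mathcal G)$ uniformly in $j$.

We next replace the sample average by $\mathrm E_x$. Put $e_S=(1,(e^l_i)_{(l,i)\in S})$. Given the parameters, the matrices $e_S(n)e_S(n)^\top\otimes Q_n$ are i.i.d. with norm at most $Ks$. Their mean has norm at most $K$ by Lemma B.4(b). By (B.3), their average differs from the mean by $O_P(\sqrt{s\log M/N})=o_P(1)$.

Let $P_\perp$ project onto $\mathbf 1^\perp\subset\mathbb R^C$. Since $Q_n\mathbf 1=0$, we may replace $a_0$ by $P_\perp a_0$. By Lemma B.5, $\sum|a_{li}|^2\le K\log M\sum w_{li}^2$. Lemma B.4(b) now shows that $\mathcal G_-\preceq\mathcal G\preceq\mathcal G_+$, where
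$$\mathcal G_\pm=Mt_L(\bar Q\pm\varepsilon_MP_\perp)\ \oplus\ \mathrm{diag}\big(\nu_{li}\pm\varepsilon_M\log M\big)_{(l,i)\in S},\qquad \varepsilon_M=o_P(1).$$
Theorem 3.1(b) gives $1/\mu_{C-1}=O_P(1)$. The first block therefore has $C-1$ eigenvalues of order $M$ and one zero eigenvalue. Hence, uniformly in $j\ge C$,
$$\lambda_j(\mathcal G)=\nu_{(j-C+1)}+o_P(\log M).$$
This shift of the index changes $\log_+(M/j)$ by at most $\log C$. Lemma B.5 and (B.11) prove Theorem 3.2(a).

*Regression.* Repeat Section B.4 and the argument above with $I_C$ in place of $Q_n$, $\bar Q$ and $P_\perp$, and with $1$ in place of $\mu_1$. The first block now has $C$ eigenvalues of order $M$. This proves the claim for $F$.

Deleting $B^L$ from $J$ and $Z$ removes that block. So the same law holds for all $j\ge1$ for
$$F'=\frac1N\sum_n(J(n)-B^L)(J(n)-B^L)^\top=\bar F+(\bar J-B^L)(\bar J-B^L)^\top .$$
Since $F-\bar F$ has rank at most $C$, we have $\lambda_{j+C}(F)\le\lambda_j(\bar F)\le\lambda_j(F')$. This proves Theorem 3.3. ∎

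### B.6 Derivation of Theorem 3.2(b)

Put $X_n=J(n)-J(0)$. By (A.2),
$$X_n^\top X_{n'}=\alpha(\kappa_1-\kappa_2)M\,1_{n=n'}I_C+O_*(\sqrt M),\qquad J(0)^\top X_n=O_*(\sqrt M).\tag{B.12}$$
Let $\mathcal O$ be the block matrix $(X_n^\top X_{n'})$ with its diagonal blocks set to zero. We bound it by decoupling, as in [20, Section 5.5].

For $I\subset\{1,\dots,N\}$, let $X_I$ concatenate the $X_n$ with $n\in I$. Averaging over a uniformly random $I$ gives $\mathrm E_x\|\mathcal O\|\le4\max_I\mathrm E_x\|X_I^\top X_{I^c}\|$. By (B.4), (B.10) and (B.12), $\mathrm E_x\|X_I\|^2\le KM\log M$ for all $I$. Apply (B.4) again, given $X_I$, to $\sum_{n\notin I}X_I^\top X_nX_n^\top X_I$. Uniformly in $I$,
$$\mathrm E_x\|X_I^\top X_{I^c}\|^2\le KN\log M\Big(\mathrm E_x\|X_I\|^2+\mathrm E_x\max_{n\ne n'}\|X_n^\top X_{n'}\|^2\Big)\le KNM^{1+\varepsilon/2}.$$
Thus $\|\mathcal O\|=o_P(M)$.

For $a=(a_n)\in\mathbb R^{NC}$ put $b=\sum_na_n$. Then $a^\top\Theta a=|J(0)b+\sum_nX_na_n|^2$. By (B.12), the cross term is at most $O_P(\sqrt{NM})|a||b|$. Therefore, uniformly in $a$,
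$$a^\top\Theta a=(1+o_P(1))\,\alpha M\big(\kappa_2|b|^2+(\kappa_1-\kappa_2)|a|^2\big)=(1+o_P(1))\,a^\top\Theta_*a .$$
Conjugating by $\mathbf Q^{1/2}$ and applying the min–max principle proves the first claim.

In (A.3), $HH^\top$ has rank $C-1$. So for $j\ge C$,
$$\lambda_j(\mathbf Q)\le\frac{N\lambda_j(T)}{\alpha(\kappa_1-\kappa_2)M}\le\|\mathbf Q\|.$$
For a unit vector $w$, the number $w^\top Q(f)w$ is the variance of $w_k$ under the distribution $g$. It is at most $(\max_kw_k-\min_kw_k)^2/4\le1/2$. The value $1/2$ is approached as $g\to(\frac12,\frac12,0,\dots,0)$. Hence $\{f:\|Q(f)\|>\frac12-\varepsilon'\}$ is open and non-empty for every $\varepsilon'>0$.

For fixed $r$, the outputs $f(1),\dots,f(r)$ converge jointly in law to $\xi+\tau_Lz_n$. At least $j$ of these limits lie in that open set, with probability tending to one as $r\to\infty$. Thus $\lambda_j(\mathbf Q)\to1/2$ in probability when $N\to\infty$. ∎
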